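# The Cost of Identifying a Condorcet Winner at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected cost of identifying a Condorcet winner among $L$ differently priced arms from noisy duels, at a fixed error probability $\delta$. We give an explicit complexity $\Phi(\nu,\delta)$ and one algorithm that attains it on every instance $\nu$, up to logarithmic factors. Conversely, every correct algorithm pays $\Omega(\Phi(\nu,\delta))$ on some *easing* of $\nu$: a padded copy in which each defeat is kept, or is replaced by one that is at least as strong and is found by blind sampling. The algorithm is therefore nearly minimax optimal over the easings of every instance simultaneously, at every $\delta\le 1/10$. Even with equal prices, $\Phi$ can be smaller than the best earlier bounds by a factor of order $L$. We also show that instance optimality up to relabeling, which essentially holds for classical bandits, fails for duels by a factor $\tilde\Theta(1+L/\log(1/\delta))$.

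## 1 Introduction

In a dueling bandit, a learner compares two arms at a time and observes a noisy preference. This is a natural model for choosing among large language models (LLMs), whose answers are judged side by side and whose prices differ widely. Gharat, Karamchandani and Nair [1] asked how cheaply the best model can be identified when the only assumption is that one model beats all the others. They gave a lower bound with leading term $c^*(\nu)\log(1/\delta)$, and an algorithm that matches it almost surely as $\delta\to0$.

That limit counts only the cost of *certifying* the answer. It treats the most efficient opponent of each losing arm as already known. At a realistic confidence level and with many arms, *finding* those opponents can cost about $L$ times more.

The cost of this search depends on how defeats are shared. Suppose that each of many models has exactly one clearly stronger rival. If the rivals are all different, each needs its own search. If they are all the same model, one discovery settles every case. The two situations have the same $c^*$ up to constants, and earlier non-asymptotic bounds do not separate them. We determine the total cost, including the search and the reuse of its results.

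**Related Literature:** Earlier non-asymptotic bounds for Condorcet winners concern equal prices. Karnin [2] separates exploration from verification, with an exploration term of order at least $L^2$. Maiti, Boczar, Jamieson and Ratliff [3] achieve $\tilde O(\sum_i\Delta_{*i}^{-2}\log(1/\delta))$, where $\Delta_{*i}$ is the winner's margin over arm $i$.

The closest work is that of Saad, Thuot and Verzelen [4], who pose the problem of determining the true sampling complexity. They bound the $(1-\delta)$-quantile of the budget by the smaller of the bound of [3] and the cost of searching for an opponent separately for each loser. Their matching lower bound ranges over matrices that preserve certain statistics of each row. Those statistics do not record shared opponents. We bound the expected cost, which is the objective of [1].

For scalar rewards, the gap-entropy theorem [5, 6] gives one algorithm that competes, up to constants and an iterated-logarithm term, with any algorithm that knows the instance up to relabeling. This benchmark is also studied in query complexity [7], where polynomial separations are known for other problems [8]. Our benchmark is closer to monotone adversaries [9], to the sub-instance lower bound of Chen, Li and Qiao [10], and to neighborhood optimality [11].

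Several tools are borrowed. Swapping arms and censoring the run in a lower bound follows the spirit of [12]. Halving the survivors and seeking opponents among them appear in [3, 4], and screening before confirming follows [2]. Spreading effort equally over accuracy scales is Levin's work investment strategy [13].

**Summary of contributions and paper outline:** Section 2 defines the model and easings. Section 3 introduces $\Phi$, proves the lower bound with an absolute constant (Theorem 1), and rules out instance optimality up to relabeling (Theorem 2). Section 4 gives the algorithm and its guarantees (Theorems 3 and 4), which combine with the lower bound in our main result, Corollary 1. Section 5 compares $\Phi$ with earlier bounds. Proofs are in Appendix A.

## 2 Problem Formulation

An instance $\nu$ consists of $L\ge2$ arms, known prices $c_i>0$, and unknown probabilities $p_{ij}=1-p_{ji}$. A duel between $i$ and $j$ costs $c_i+c_j$, and $i$ wins it with probability $p_{ij}$, independently of the past. Put $\Delta_{ij}=p_{ij}-1/2$. If $\Delta_{ji}>0$, we say that $j$ *defeats* $i$ with *margin* $\Delta_{ji}$.

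We assume that one arm $*$, the Condorcet winner, defeats all the others. The other arms are *losers*, and they may tie or form cycles. An algorithm is *$\delta$-probably correct* ($\delta$-PC) if, on every instance, it stops with a wrong answer with probability at most $\delta$. We write $J$ for its total cost. Throughout,
$$0<\delta\le 1/10,\qquad \ell=\log(1/\delta),$$
$C$ denotes an absolute constant, and $d(\cdot,\cdot)$ is the Bernoulli KL divergence.

A *tier* is the set of all arms with a given price. Let $Q$ be the number of tiers, and let $n_j$ be the number of losers in the tier of $j$. Rounding prices down to the grid $2^kc_{\min}$ changes every cost by a factor of at most two. One may therefore always assume $Q\le1+\log_2(c_{\max}/c_{\min})$.

An arm is *exposed at $(g,c)$* if there are losers of price $c$ and at least a fifth of them defeat it with margin at least $g$. Such a defeat needs no search, because a random opponent of price $c$ supplies it with constant probability.

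**Definition 1.** An instance $\nu'$ is an *easing* of $\nu$ if, up to relabeling, it is obtained by adding arms and changing probabilities subject to the following rules.

1. The winner is unchanged, its margins do not decrease, and it beats the new arms surely.
2. If $j$ defeats $i$ in $\nu$, then either $\Delta'_{ji}\ge\Delta_{ji}$, or $i$ is exposed in $\nu'$ at $(\Delta_{ji},c_i)$ or $(\Delta_{ji},c_j)$.
3. Each new arm $i$ is exposed at $(1/2,c_i)$. The number of losers of each price grows by a factor of at most five.

Let $\mathcal N(\nu)$ be the set of easings of $\nu$. It contains $\nu$ and all its relabelings.

## 3 Lower Bound

The *rate* at which $j$ defeats $i$ is
$$a_{ij}=\frac{\max(\Delta_{ji},0)^2}{c_i+c_j}.$$
Certifying this defeat costs about $\ell/a_{ij}$. Suppose we are willing to pay $x$ for each eliminated arm. Call the defeat *affordable* if $a_{ij}\ge\ell/x$, and put $a^x_{ij}=a_{ij}\mathbf 1\{a_{ij}\ge \ell/x\}$.

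A *group* is a nonempty set $S$ of losers from one tier. For a group $S$, a value $x>0$ and any arm $j$, define
$$\rho_j=\frac1{|S|}\sum_{i\in S}a^x_{ij},\qquad
k_j=\min\Big\{|K|:\ K\subseteq S,\ \sum_{i\in S\setminus K}a^x_{ij}<\frac{|S|}{x}\Big\},$$
$$q_j=\begin{cases}1/|S|,& j\in S\cup\{*\},\\ 1/n_j,&\text{otherwise.}\end{cases}$$

Here $q_j$ is roughly the chance of picking $j$ blindly, either among the survivors or within its tier. Once picked, $j$ reveals itself as a useful opponent at rate $\rho_j$ per unit of cost. It then eliminates $k_j$ arms before its average rate falls below $1/x$.

**Definition 2.** Let
$$W(S,x)=x\sum_j q_j\rho_jk_j,\qquad \pi(S)=\inf\{x>0: W(S,x)\ge1\},$$
$$\boxed{\ \Phi(\nu,\delta)=\max_{\text{groups }S}\ |S|\,\pi(S).\ }$$

Thus $W$ measures the number of eliminations obtained by spending $x$ on search, and $\pi(S)$ is the price at which searching breaks even. Three facts follow directly from the definitions.

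- **(F1)** $W(S,x)/x$ is nondecreasing in $x$. If $S$ has price $c$, then $4c\ell\le\pi(S)<\infty$, because $a_{ij}\le 1/(4c)$ and the winner defeats all of $S$.
- **(F2)** $k_j\ge1$ if and only if $x\rho_j\ge1$. Hence $x\rho_jk_j\ge\max\{k_j,\ x\rho_j-1\}$.
- **(F3)** $q_j\ge1/L$ for every arm, and $q_j\ge1/n_j$ for every loser.

**Theorem 1.** For every instance $\nu$ and every $\delta$-PC algorithm, there is $\nu'\in\mathcal N(\nu)$ with
$$\mathbb E_{\nu'}[J]\ge10^{-8}\,\Phi(\nu,\delta).$$

The algorithm in Theorem 1 may be designed with full knowledge of $\nu$. The next result shows that the bound does not come from much harder instances hidden in $\mathcal N(\nu)$.

**Proposition 1.** If $\nu'\in\mathcal N(\nu)$, then $\Phi(\nu',\delta)\le100\,Q\,\Phi(\nu,\delta)$.

One might prefer to compare algorithms only on relabelings of $\nu$, or on relabelings with increased margins. Neither benchmark admits an optimal algorithm.

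**Theorem 2.** For all sufficiently large $L$, every $\delta\le1/10$ and every $\delta$-PC algorithm, there is an instance $\nu$ with $L$ arms and unit prices such that:

- (a) the algorithm's expected cost, averaged over the relabelings of $\nu$, is at least $L^2/10$;
- (b) another $\delta$-PC algorithm has expected cost at most $CL\log L\,(\log^2L+\ell)$ on every relabeling of every instance that keeps all defeats of $\nu$ with at least their original margins.

The reason is that an arm's victories can encode its identity. An algorithm tailored to $\nu$ reads the code and looks up the right opponent. The replacement in rule 2 of Definition 1 can erase such codes.

## 4 Algorithm

Our algorithm, Search-and-Sweep, receives only the prices and $\delta$. Set
$$h=\lceil\log_2L\rceil,\quad Z=4^h,\quad T=32Z(h+1),\quad N_m=1024\,QZm(2h+4),$$
$$M=Q\sum_{m\in\{1,2,4,\dots,2^h\}}\big(N_m+(m+1)T\big),\quad \alpha=8\log(4M),\quad\beta_r=32\log(4Mr^2/\delta).$$
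Note that $\log M=O(h)$.

**Algorithm 1: Search-and-Sweep.** For epochs $r=1,2,\dots$:

1. Set $B=2^rc_{\min}\ell$, and let the set $A$ of survivors contain all arms.
2. For $m=2^h,2^{h-1},\dots,1$, and for each tier $G$ with $|A\cap G|\le m+1$, set $x=2B/m$ and run a *phase* of $N_m$ rounds. End the phase at once if $A\cap G$ is empty. Each round has two steps.
   - *Search.* With probability $1/2$, draw $j$ uniformly from $A$. Otherwise draw a tier uniformly, and draw $j$ uniformly from it, eliminated arms included. Call Probe$(j)$.
   - *Sweep.* If that call was a hit, keep calling Probe$(j)$ until it misses $T$ times in a row.
3. If $A$ contains exactly one arm, return it.

**Algorithm 2: Probe$(j)$.**

1. Draw $i$ uniformly from $A\cap G$. Draw $u\in\{0,\dots,2h\}$ with probability $2^u/(2Z)$. With the remaining probability, report a miss.
2. Set $\varepsilon=\sqrt{(c_i+c_j)\max(2^u,\ell)/x}$. Report a miss if $i=j$ or $\varepsilon>1/2$.
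3. *Screen.* Duel $i$ and $j$ for $\lceil\alpha/\varepsilon^2\rceil$ times. Report a miss unless $j$ wins a fraction at least $1/2+\varepsilon/2$.
4. *Confirm.* Run $\lceil\beta_r/\varepsilon^2\rceil$ fresh duels. Report a miss unless $j$ wins a fraction at least $1/2+\varepsilon/8$.
5. Remove $i$ from $A$ and report a hit.

### 4.1 Sampling Rule

The algorithm never estimates the preference matrix or computes $\Phi$. It tries random pairs, and it keeps a successful opponent for as long as that opponent continues to eliminate arms.

A probe chooses cheap, coarse tests often and expensive, accurate tests rarely. Its chance of detecting an affordable defeat is therefore at least proportional to the rate $a_{ij}$, up to a cap. A round then makes progress at least proportional to $\sum_jq_j\rho_jk_j$, the sum in the lower bound. Each phase aims to reduce the surviving losers of one tier from $m$ to $m/2$.

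### 4.2 Stopping and Decision Rule

The algorithm stops when an epoch ends with a single survivor. An error thus requires a false confirmation against the winner. Confirmations are rare and only they are run at confidence $\delta$, so the search cost is not multiplied by $\ell$.

**Theorem 3.** Search-and-Sweep is $\delta$-PC.

**Theorem 4.** On every instance $\nu$, Search-and-Sweep satisfies
$$\mathbb E_\nu[J]\le C\,\Gamma\,\Phi(\nu,\delta),\qquad \Gamma=Q^2\log^4L+Q\log L\,\log\log\kappa,$$
where $\kappa=\Phi(\nu,\delta)/(c_{\min}\ell)\ge4$.

Proposition 2 below gives $\kappa\le32\sum_{i\ne *}1/(c_{\min}a_{i*})$, so $\Gamma$ is bounded independently of $\delta$. An easing has the same prices as $\nu$ and at most $5L$ arms. Theorems 1, 3 and 4 and Proposition 1 therefore give our main result.

**Corollary 1.** For every instance $\nu$ and every $\delta\le1/10$,
$$10^{-8}\,\Phi(\nu,\delta)\ \le\ \inf_{\delta\text{-PC}}\ \sup_{\nu'\in\mathcal N(\nu)}\mathbb E_{\nu'}[J]\ \le\ \sup_{\nu'\in\mathcal N(\nu)}\mathbb E_{\nu'}[J_{\text{Search-and-Sweep}}]\ \le\ C\,Q\,\Gamma\,\Phi(\nu,\delta).$$

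In particular, any achievable bound on the expected cost that grows by at most a constant factor under easing is $\Omega(\Phi)$ on every instance.

## 5 Comparison with Earlier Bounds

### 5.1 General instances

Let $a_{i,(s)}$ be the $s$-th largest rate at which arm $i$ is defeated. The constant of [1] is
$$c^*(\nu)=\sum_{i\ne*}\ \min_{j:\Delta_{ji}>0}\frac{c_i+c_j}{d(p_{ij},1/2)},$$
and [1, Theorem 1] states that every $\delta$-PC algorithm has $\mathbb E_\nu[J]\ge c^*(\nu)\log(1/(4\delta))$.

**Proposition 2.** (a) For every instance,
$$\Phi\le32\sum_{i\ne*}\min\Big\{\frac{\ell}{a_{i*}},\ \min_s\frac{\ell+L/s}{a_{i,(s)}}\Big\}\le128\,(\ell+L)\,c^*(\nu).$$
(b) If there are $s$ arms such that every loser is defeated by one of them at rate at least $\theta$, then $\Phi\le L(\ell+8s)/\theta$.

With equal prices, part (a) shows that $\Phi$ is at most a constant times the bounds of [3] and [4]. It also replaces the minimum of two sums in [4] by a sum of minima.

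With arbitrary prices, Search-and-Sweep is within a factor $C\Gamma(1+L/\ell)$ of every $\delta$-PC algorithm on every instance. By Theorem 2, no algorithm improves this ratio by more than logarithmic factors. So the asymptotic formula of [1] describes the cost, up to logarithms, once $\log(1/\delta)$ is of order $L$, and in general not earlier.

### 5.2 Synthetic instance

Take unit prices, a winner, $s$ specialists, and $m$ ordinary arms, where $s$ divides $m$ and $L=m+s+1\ge8$. The specialists defeat disjoint sets of $m/s$ ordinary arms with margin $1/4$. The winner has margin $1/4$ over the specialists and $1/L$ over the ordinary arms. All other pairs tie.

Proposition 2(b) gives $\Phi=O(L(\ell+s))$. For the group of all ordinary arms, every $k_j$ vanishes when $x<32\max(\ell,s)$, so this order is exact. The table omits constants and the logarithmic overheads of the algorithms.

| Bound | Value |
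|---|---|
| Lower bound of [1] | $L\ell$ |
| Karnin [2] | $L\ell+L^3$ |
| Maiti et al. [3] | $L^3\ell$ |
| Saad et al. [4] | $L\ell+L^2$ |
| $\Phi$ | $L\ell+Ls$ |

For constant $s$ and $\delta$, the cost falls from quadratic to nearly linear. At constant $\delta$, Markov's inequality gives the same improvement for the $(1-\delta)$-quantile.

## 6 Conclusion

The quantity $\Phi$ accounts for finding opponents, reusing them and certifying their victories. One algorithm attains it up to logarithmic factors at every confidence level, and no algorithm beats it by more than a constant over the easings of any instance.

We have not optimized the factor $\Gamma$, and we do not recover the sharp leading constant as $\delta\to0$. On particular instances, information that easings erase can still help. The codes in Theorem 2 are one example. Another is the use in [2] of an arm's large victories to shorten the search for its defeats.

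## Appendix A: Missing Proofs of Lemmas and Theorems

We use the standard chain rule for adaptive sampling [14]. The KL divergence between the laws of a stopped run under two instances is $\sum_e\mathbb E[N_e]\,d(p_e,p'_e)$, where $N_e$ counts the observed duels of the pair $e$. We also use $d(p,q)\le(p-q)^2/(q(1-q))$.

### A.1 Lower Bound

Let $\varphi(X)=\min(16X,1)$. This function is nondecreasing and subadditive on $[0,\infty)$. The following change of measure has no additive error, so it can be summed over many opponents.

**Lemma 1.** Suppose two instances with the same arms and prices differ only on two disjoint sets of pairs, $E_1$ and $E_2$. Suppose each such pair $e$, suitably oriented, has $p_e,p'_e\in[1/2,1/2+g_e]$. Put $X_k=\sum_{e\in E_k}g_e^2N_e$. Then every algorithm satisfies
$$\mathbb E\varphi(X_1)\le3\,\mathbb E'\varphi(X_1)+2\,\mathbb E\varphi(X_2).$$

*Proof.* By monotone convergence, we may assume a finite horizon. Halt the algorithm when it first selects a duel that makes $16(X_1+X_2)\ge1$. Count this duel but do not reveal its outcome. Let $F_k$ be the value of $\varphi(X_k)$ at the end of this censored run. Then $F_k\le\varphi(X_k)$. Also $\varphi(X_1)\le F_1+F_2$, since $F_1+F_2\ge1$ whenever the halt occurs.

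Every revealed duel in $E_1\cup E_2$ has $g_e<1/4$, so $d(p_e,p'_e)\le16g_e^2/3$. The divergence between the censored runs is thus at most $\mathbb E[F_1+F_2]/3$. The Donsker–Varadhan inequality and $e^f\le1+2f$ on $[0,1]$ give
$$\mathbb EF_1\le\tfrac13\mathbb E[F_1+F_2]+\log\mathbb E'e^{F_1}\le\tfrac13\mathbb E[F_1+F_2]+2\,\mathbb E'F_1 .$$
Hence $\mathbb EF_1\le3\mathbb E'F_1+\frac12\mathbb EF_2$. Adding $\mathbb EF_2$ proves the lemma. ∎

**Proof of Theorem 1.** Let the group $S$ attain $\Phi$, with size $m$ and price $c$. Put $x=\pi(S)/8$, so that $\Phi=8mx$. By (F1),
$$W(S,x)\le W(S,4x)/4<1/4.$$
All quantities below refer to this $S$ and $x$.

For each $j$, fix a set $K_j$ attaining the minimum that defines $k_j$. Call an affordable defeat of $i\in S$ by $j$ *heavy* if $i\in K_j$, and *light* otherwise. The light rates $\lambda_{ij}=a^x_{ij}\mathbf 1\{i\notin K_j\}$ satisfy
$$\sum_{i\in S}\lambda_{ij}<m/x\quad\text{for every }j. \tag{1}$$

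*Step 1: discard atypical arms.* Let $S_1$ be the set of $i\in S$ for which
$$i\notin K_j\ \text{ for all } j\in S\cup\{*\}, \tag{2}$$
$$\sum_jq_jk_ja^x_{ij}\le1/x, \tag{3}$$
$$\sum_{j\in S}\lambda_{ij}\le4m/x. \tag{4}$$
Each condition fails for fewer than $m/4$ arms. For (2), fact (F2) gives $\sum_{j\in S\cup\{*\}}k_j\le mW<m/4$. For (3), the left side averages to $W/x<1/(4x)$ over $i\in S$. For (4), the left side averages to less than $m/x$, by (1). Thus $|S_1|>m/4$.

*Step 2: build a random easing.* The new instance has the following arms:

- the winner, denoted $z_*$;
- a set $Y$ of $\lceil|S_1|/2\rceil\ge m/8$ *seats* of price $c$;
- for each tier of $\nu$ with $n$ losers, $2n$ *slots* and two blocks of $n$ *fillers*, all at that tier's price.

Choose a uniformly random injection $\sigma:Y\to S_1$. Independently, assign the losers $j$ of $\nu$ to distinct uniformly random slots $z_j$ of their own price. Half of the slots in each tier remain *empty*. Call these choices the *placement*. Define the *floor* $f_z=\min\{1/2,\sqrt{(c+c_z)\ell/x}\}$, and set the preferences as follows.

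- The winner beats all slots and fillers surely. Within each tier, the first block beats the slots, the second block beats the first, and the slots beat the second, all surely.
- Let $y$ be a seat, and let $z$ be a slot or the winner. If $z=z_j$ and $j$ defeats $\sigma(y)$ affordably, then $z$ defeats $y$ with margin $\Delta_{j\sigma(y)}$, which is at least $f_z$. Otherwise $z$ defeats $y$ with margin $f_z$.
- For seats $y,y'$, if $\sigma(y')$ defeats $\sigma(y)$ affordably, then $y'$ defeats $y$ with the same margin.
- All other pairs tie.

To see that this is an easing, identify each loser of $\nu$ with its seat if it has one, and otherwise with its slot. A tier with $n$ losers now has at most $5n$. Every slot and filler is exposed with margin $1/2$ at its own price. An unaffordable margin is at most the corresponding floor. Hence a seated arm keeps all its defeats, except for unaffordable defeats by other seated arms, and those are replaced by its exposure to the slots of price $c$. Rule 1 also holds by construction.

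Call a pair containing a seat *heavy* or *light* if it copies a defeat of that kind, and *background* otherwise. By (2), every heavy pair joins a seat to a slot $z_j$ with $j\notin S\cup\{*\}$.

Suppose, for a contradiction, that the expected cost is below $10^{-8}\Phi$ for every placement. In particular, the algorithm stops almost surely. Expectations now include the random placement. Let $J_y$ be the cost of the duels involving seat $y$, so that $\sum_yJ_y\le2J$.

*Step 3: heavy pairs are rarely found.* For a loser $j\notin S$ and a slot $z$ of price $c_j$, put
$$X_{j,z}=\sum_{y\in Y}a^x_{\sigma(y)j}\,(c+c_j)\,N_{yz}.$$
Draw $z'$ uniformly from the $n_j$ empty slots of that price, independently of the run. Moving $j$ from $z_j$ to $z'$ changes only the pairs $(y,z_j)$ and $(y,z')$ for which $j$ defeats $\sigma(y)$ affordably. Apply Lemma 1 to these two sets of pairs, with $g_e=\Delta_{j\sigma(y)}$:
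$$\mathbb E\varphi(X_{j,z_j})\le3\,\mathbb E'\varphi(X_{j,z_j})+2\,\mathbb E\varphi(X_{j,z'}).$$

Exchanging $z_j$ and $z'$ preserves the joint law of the placement and the chosen empty slot. After averaging, the two expectations on the right are therefore equal. Since $\varphi(X)\le16X$ and $q_j=1/n_j$,
$$\mathbb E\varphi(X_{j,z_j})\le80\,\mathbb EX_{j,z'}\le80\,q_j\,\mathbb E\sum_ya^x_{\sigma(y)j}J_y .$$

Let $H_y=\sum\Delta_e^2N_e$, summed over the heavy pairs containing $y$. Then $H_y\le\sum_{j:\sigma(y)\in K_j}X_{j,z_j}$. Subadditivity of $\varphi$ and (3) give
$$\sum_y\mathbb E\varphi(H_y)\le\sum_{j\notin S\cup\{*\}}k_j\,\mathbb E\varphi(X_{j,z_j})\le\frac{160\,\mathbb EJ}{x}. \tag{5}$$

*Step 4: light pairs give little information.* Fix a seat $y$ and put $t=x/20000$. Truncate the algorithm just before $J_y$ would exceed $t$. In the truncated run, let $\Lambda_y=\sum\Delta_e^2N_e$, summed over the light pairs containing $y$.

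Compare with the instance in which $y$ ties with the other seats and loses to each slot and to the winner by the floor margin. Apply Lemma 1 to the truncated algorithm, with the light pairs at $y$ as $E_1$ and the heavy pairs at $y$ as $E_2$:
$$\mathbb E\varphi(\Lambda_y)\le48\,\mathbb E'\Lambda_y+2\,\mathbb E\varphi(H_y).$$

Condition on the whole placement except $\sigma(y)$. Then $\sigma(y)$ is uniform on at least $|S_1|/2\ge m/8$ arms, and the run on the comparison instance is independent of it. Consider the light rate of a fixed pair $(y,z)$, averaged over $\sigma(y)$. If $z$ is a slot or the winner, this average is at most $8/x$, by (1). If $z$ is a seat, the defeat can go in either direction, and (1) and (4) bound the average by $40/x$.

At most $t$ is spent on these pairs, so $\mathbb E'\Lambda_y\le40t/x$. Consequently
$$\mathbb E\varphi(\Lambda_y)\le0.096+2\,\mathbb E\varphi(H_y). \tag{6}$$

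*Step 5: some seat is rejected without evidence.* Let $\mathcal G_y$ be the event that the algorithm returns $z_*$, with $J_y\le t$, $\Lambda_y<1/16$ and $H_y<1/16$. Markov's inequality, (5) and (6) give
$$\frac1{|Y|}\sum_y\mathbb P(\mathcal G_y^c)\le\delta+0.096+\frac8m\Big(\frac{2\,\mathbb EJ}{t}+\frac{480\,\mathbb EJ}{x}\Big)<\frac14,$$
where we used $\mathbb EJ\le8\cdot10^{-8}mx$. Fix a placement and a seat $y$ with $\mathbb P(\mathcal G_y)\ge3/4$.

Change this instance so that $y$ defeats every other arm with margin $\gamma>0$. Now $y$ is the winner, so $\mathcal G_y$ has probability at most $\delta$. Censor both runs just before any of the three numerical constraints in $\mathcal G_y$ would be violated. The censored run determines $\mathcal G_y$ and contains boundedly many duels of $y$.

A background pair $(y,z)$ has squared margin at most $(c+c_z)\ell/x$. As $\gamma\to0$, the divergence between the censored runs therefore tends to at most
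$$4\Big(\frac{t\ell}x+\frac1{16}+\frac1{16}\Big)=\frac{\ell}{5000}+\frac12 .$$
By data processing, it is at least $\frac34\ell-\log2$. These bounds are incompatible for $\ell\ge\log10$. ∎

### A.2 Stability under Easing

**Proof of Proposition 1.** Primes refer to $\nu'$. Let $S'$ be a group of $\nu'$ with size $m$ and price $c$, and put $x=5\Phi/m$. The instance $\nu$ has at least $m/5$ losers of price $c$, so (F1) gives $x\ge4c\ell$. It suffices to show $\pi'(S')\le20Qx$.

Call $i\in S'$ *plain* if it is exposed at some $(g,\bar c)$ with $g^2/(c+\bar c)\ge\ell/(2x)$. Every new arm is plain, because $x\ge4c\ell$. An old arm is plain if some defeat of it that is affordable at $x$ is not kept. This follows from rule 2, since $c+\bar c\le2(c+c_j)$ for $\bar c\in\{c,c_j\}$.

Suppose first that the set $S_0$ of non-plain arms has size at least $m/2$. It is a group of $\nu$ with $\pi(S_0)\le2\Phi/m<x$, so $W(S_0,x)\ge1$. All its affordable defeats are kept. Comparing $(S',10x)$ in $\nu'$ with $(S_0,x)$ in $\nu$, every old arm $j$ has
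$$\rho'_j\ge\rho_j/2,\qquad k'_j\ge k_j,\qquad q'_j\ge q_j/5.$$
Hence $W'(S',10x)\ge1$.

Otherwise, at least $m/(2Q)$ arms are plain through the same price $\bar c$. At $x'=20Qx$, the average of $\rho'_j$ over the losers of price $\bar c$ is at least
$$\frac1{2Q}\cdot\frac15\cdot\frac{\ell}{2x}\ge\frac1{10Qx}.$$
Facts (F2) and (F3) give $W'(S',x')\ge x'/(10Qx)-1=1$. ∎

### A.3 Failure of Instance Optimality

**Proof of Theorem 2.** Let $h=\lceil\log_2L\rceil$ and $m=\lfloor(L-h-2)/2\rfloor$. The arms are a marker $v_0$, tags $v_1,\dots,v_h$, and *ordinary* arms. The ordinary arms are the winner, $m$ *rows*, and $L-h-2-m\ge m$ *columns*. Give them distinct $h$-bit strings, with the winner receiving all ones.

For a map $f$ from rows to columns and a small $\gamma>0$, define $\nu_f$ as follows.

- Ordinary arms beat $v_0$ surely, and $v_s$ beats $v_t$ surely for $s<t$.
- An ordinary arm beats tag $v_t$ surely if its $t$-th bit is one. Otherwise it loses to $v_t$ with margin $\gamma$.
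- The winner defeats the columns with margin $1/6$ and the rows with margin $\gamma$.
- Column $f(i)$ defeats row $i$ with margin $1/6$. All remaining pairs tie.

*(a)* Precede the algorithm by a uniformly random relabeling, so that its cost on $\nu_f$ is the average in the statement. We may assume that this cost is finite for all $f$. Draw $f$ uniformly and fix a row $i$.

Let $\nu^i$ be obtained from $\nu_f$ by making $i$ defeat, with margin $\gamma$, every arm that it does not already beat surely. Its winner is $i$, and it does not depend on $f(i)$. Censor the run before the $(m+1)$-st duel of $i$. Averaged over $f(i)$, the expected number of duels between $i$ and $f(i)$ under $\nu^i$ is at most one. The average divergence from $\nu^i$ to $\nu_f$ is thus at most
$$d(1/2+\gamma,1/3)+O(m\gamma^2)\le0.08$$
for small $\gamma$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $0.2$.

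So the algorithm answers correctly on $\nu_f$ within $m$ duels of $i$ with probability at most $\delta+0.2$. Row $i$ is therefore played more than $m$ times with probability at least $0.8-2\delta\ge0.6$. Summing over rows, some $f$ has expected cost at least $0.6m^2\ge L^2/10$.

*(b)* The tailored algorithm knows $f$ and the strings. It makes independent attempts $t=1,2,\dots$, each with three steps.

1. *Find the marker.* Duel pairs of remaining arms that have not yet met, and discard an arm at its $(h+1)$-st win. This takes at most $(h+1)L$ duels. The remaining arms have all met and have at most $h$ wins each, so there are at most $2h+1$ of them. The marker is among them, since it can beat only the $h$ tags.
2. *Decode.* For each remaining candidate, duel it once against every arm, and continue only if it beats exactly $h$ arms. Treat those as the tags, and order them by one round robin. For each other arm and each tag, read the bit as one if the arm wins all of $3h$ duels against the tag. For the true marker, all bits are right except with probability $Lh2^{-3h}\le1/4$.
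3. *Verify.* If the decoded strings are exactly the known ones, they name a winner. For every other arm they also name an opponent that should defeat it with margin at least $1/6$. Duel each such pair $\lceil72\log(1/\eta_t)\rceil$ times, where $\eta_t=\delta/((2h+1)Lt^2)$. Return the named winner if every opponent wins a fraction at least $7/12$.

On any instance, a wrong answer requires the true winner to fail a test. By Hoeffding's inequality, this has total probability at most $\sum_t(2h+1)\eta_t\le\delta/2$. On the instances in (b), each attempt succeeds with probability at least $1/2$ and costs $O(Lh(h^2+\ell+\log t))$. This gives the stated bound. To ensure termination on all other instances, alternate its duels with those of Search-and-Sweep run at confidence $\delta/2$. ∎

### A.4 Correctness Argument

Hoeffding's inequality gives the following bounds for a probe in epoch $r$, conditionally on the past and on $i,j,\varepsilon$.

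- **(P1)** If $\Delta_{ji}\ge\varepsilon$, the screen fails with probability at most $e^{-\alpha/2}\le1/4$.
- **(P2)** If $\Delta_{ji}<\varepsilon/4$, the screen passes with probability at most $e^{-\alpha/8}=1/(4M)$.
- **(P3)** If $\Delta_{ji}\ge\varepsilon/4$, a confirmation fails with probability at most $e^{-\beta_r/32}\le1/4$.
- **(P4)** If $\Delta_{ji}\le0$, a confirmation passes with probability at most $e^{-\beta_r/32}=\delta/(4Mr^2)$.

**Proof of Theorem 3.** A phase has at most $m+1$ hits, and every sweep probe occurs within $T$ probes after a hit. A phase thus contains at most $N_m+(m+1)T$ probes, and an epoch at most $M$. By (P4), the winner is removed in epoch $r$ with probability at most $\delta/(4r^2)$. A wrong answer requires such a removal, and $\sum_r\delta/(4r^2)<\delta$. ∎

### A.5 Cost Complexity

Consider the *ideal* process, in which a confirmation against the winner always counts as a miss. It coincides with the real process until the winner is removed.

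**Lemma 2.** Suppose $B\ge\Phi$. Consider a round of the ideal process in phase $(m,G)$. Suppose that, at its start, every tier has at most $m$ surviving losers, and the set $S$ of surviving losers in $G$ has $|S|>m/2$. Then the round removes at least $1/(512QZ)$ losers in conditional expectation.

*Proof.* We have $x=2B/m>\Phi/|S|\ge\pi(S)$, so $W(S,x)\ge1$. Cap the rates by setting $\tilde a_{ij}=\min(a^x_{ij},Z/x)$, and define $\tilde\rho_j,\tilde k_j,\tilde W$ from the capped rates.

We claim that $\tilde W\ge1$. If no rate with $i\in S$ is reduced, then $\tilde W=W$. If some $a^x_{ij}$ is reduced, then $x\tilde\rho_j\ge Z/|S|\ge L$ and $\tilde k_j\ge1$. By (F3), this $j$ alone contributes at least one.

Next, suppose a probe draws an arm $i\in S$ with $\tilde a_{ij}>0$. Then $1\le x\tilde a_{ij}\le Z$, so some level $u$ satisfies $2^u\le x\tilde a_{ij}<2^{u+1}$. This level is chosen with probability at least $x\tilde a_{ij}/(4Z)$. It has $\varepsilon\le\Delta_{ji}$, because both $2^u$ and $\ell$ are at most $xa_{ij}$. By (P1) and (P3), it produces a hit with probability at least $1/2$. Since $|A\cap G|\le2m$, every call to Probe$(j)$ in this round satisfies
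$$\mathbb P(\text{hit}\mid\text{past})\ge\frac{x}{16mZ}\sum_{i\in S\cap A}\tilde a_{ij}. \tag{7}$$

In particular, the search probe hits with probability at least $x\tilde\rho_j/(32Z)$.

While fewer than $\tilde k_j$ arms of $S$ have been removed, the sum in (7) is at least $|S|/x$, by the definition of $\tilde k_j$. Each probe then hits with probability at least $1/(32Z)$. Given a hit in the search step, the round therefore ends with fewer than $\tilde k_j$ removals with probability at most $Le^{-T/(32Z)}\le1/2$.

Finally, each arm $j$ is drawn with probability at least $q_j/(8Q)$. For $j\in S\cup\{*\}$, use $|A|\le2Qm$ and $q_j<2/m$. For any other loser, use that its tier contains at most $2n_j$ arms. The expected number of removals is thus at least
$$\sum_j\frac{q_j}{8Q}\cdot\frac{x\tilde\rho_j}{32Z}\cdot\frac{\tilde k_j}2=\frac{\tilde W}{512QZ}\ge\frac1{512QZ}.\qquad∎$$

**Proof of Theorem 4.**

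*Success of an epoch.* Suppose $B\ge\Phi$ and consider the ideal process. Say that phase $(m,G)$ succeeds if it ends with at most $m/2$ surviving losers in $G$. If all earlier phases succeeded, every tier has at most $m$ surviving losers, so the phase is run and Lemma 2 applies.

At most $m$ losers can be removed in the phase. By Lemma 2, from any state at the start of a round, the expected number of further rounds needed for success is at most $512QZm$. By Markov's inequality, each block of $1024QZm$ rounds achieves success with conditional probability at least $1/2$. The phase therefore fails with probability at most $2^{-2h-4}$.

There are at most $Q(h+1)\le4^h$ phases. If all succeed, only the winner survives. The real epoch thus fails to stop with probability at most $1/16+\delta/4<1/8$.

*Cost of an epoch.* This bound holds for the real process and for every $B$. A screen at level $u$ costs at most $2\alpha x/2^u$. The expected screening cost of one probe is therefore at most $(2h+1)\alpha x/Z$. A phase has $O(QZmh)$ probes, $\alpha=O(h)$ and $mx=2B$. Its expected screening cost is thus $O(Qh^3B)$.

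A confirmation costs at most $2\beta_rx/\ell$. By (P3), each confirmation with $\Delta_{ji}\ge\varepsilon/4$ is a hit with probability at least $1/2$. A phase thus has at most $2(m+1)$ of these in expectation. By (P2), it has at most one other confirmation in expectation. Its expected confirmation cost is therefore $O(B\beta_r/\ell)=O(B(h+\log r))$.

Summing over phases, epoch $r$, if reached, has expected cost at most
$$C\,2^rc_{\min}\ell\,\big(Q^2h^4+Qh\log r\big).$$

*Summation.* Let $r_0=\lceil\log_2\kappa\rceil$. Every epoch $r\ge r_0$ has $B\ge\Phi$, so epoch $r_0+k$ is reached with probability at most $8^{-k}$. Since $2^{r_0}c_{\min}\ell\le2\Phi$, the total expected cost is at most $C\Phi\,(Q^2h^4+Qh\log r_0)$. ∎

### A.6 Explicit Bounds

**Proof of Proposition 2.** Fix a group $S$ of size $m$.

*(a)* Let $u_i$ be the $i$-th minimum in the sum. Put $y=\frac2m\sum_{i\in S}u_i$ and $x=16y$. At least half of the arms in $S$ have $u_i\le y$, so one of two cases holds.

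In the first case, at least $m/4$ arms have $a_{i*}\ge\ell/y\ge2/y$. Then $\rho_*\ge1/(2y)$. Deleting at most $m/8$ arms leaves a sum of at least $m/(4y)\ge m/x$, so $k_*>m/8$. The winner's term gives $W(S,x)\ge1$.

In the second case, at least $m/4$ arms have some $s$ with $(\ell+L/s)/a_{i,(s)}\le y$. For each such arm, its $s$ largest rates are affordable and sum to at least $L/y$. Hence $\sum_j\rho_j\ge L/(4y)$. Facts (F2) and (F3) give $W(S,x)\ge x/(4y)-1\ge1$.

In both cases $m\pi(S)\le32\sum_{i\in S}u_i$, which proves the first inequality. For the second, take $s=1$ and use $d(p_{ij},1/2)\le4\Delta_{ij}^2$.

*(b)* Put $x=(\ell+8sL/m)/\theta$. Assign each arm of $S$ to one of the $s$ arms that defeats it at rate at least $\theta$, and let $D_j$ be the number assigned to $j$. The arms $j$ with $D_j\ge m/(2s)$ account for at least half of $S$.

For each such $j$, we have $\rho_j\ge\theta/(2s)$. Deleting at most $D_j/2$ arms leaves a sum of at least $\theta m/(4s)\ge m/x$, so $k_j>D_j/2$. By (F3),
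$$W(S,x)\ge\frac xL\cdot\frac{\theta}{2s}\cdot\frac m4\ge1 .$$
Thus $m\pi(S)\le mx\le L(\ell+8s)/\theta$. ∎
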